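# Maximal Classes: Deficiency, Reductions and Homology

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum concept classes are contractible, and all their reductions are maximum. We ask how much of this structure survives in a *maximal* class of VC-dimension $d$ that falls $D$ concepts short of Sauer's bound. We show that the loss is bounded in terms of $d$ and $D$ alone, whatever the size of the domain. Our first main result is that at most $(d+2)D$ reductions fail to be maximum, and that the class is homotopy equivalent to its projection onto the corresponding coordinates. The bound $(d+2)D$ is exact for every $d\ge2$ and every $D$. Our second is that the reduced Betti numbers sum to at most $4^{d+1}D$, while $2^{\Omega(d)}D$ is attained. Our third is that homology vanishes below degree $d-O(D^2\log 2D)$, although it can occur in degree $d-2D$. All three rest on a locality theorem: the polynomials of degree at most $d$ that vanish on a maximal class are spanned by polynomials in at most $2d+2$ variables each.

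*Key words:* maximal classes, Sauer's Lemma, one-inclusion graph, cubical complex, forbidden labels

## 1. Introduction

In [14] Rubinstein, Bartlett and Rubinstein proved that filling in the cubes of a maximum class gives a contractible complex. Their proof uses the recursion of Welzl [19], by which projections and reductions of maximum classes are again maximum. They also characterized maximal classes through their complements, and stressed that these classes lack the recursion. Since every class lies in a maximal class of the same VC-dimension, it is natural to ask how badly the recursion and contractibility can fail. In particular, must a maximal class that is nearly maximum in size be nearly maximum in structure?

Later work has mostly treated classes that meet a counting bound exactly. Contractibility extends to the ample, or lopsided, classes [11,3,1], which are even collapsible [4]. It has since been used to obstruct embeddings [5] and to compute covering dimensions [2]. Maximum classes can be built by repeated lifting along reductions [15], and Yang [20] compared VC-dimension with a homological dimension of classes. Maximal classes are less well understood. They can even have size bounded independently of the domain [7].

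The closest work to ours is [16]. It studies the *deficiency* $D$ of a class, meaning its shortfall from Sauer's bound, and embeds the class in a maximum class of VC-dimension $d+D$. It also recognizes maximum classes by the connectivity of their iterated reductions. We know of no earlier bound, in terms of deficiency, on the topology of a maximal class or on its number of non-maximum reductions.

After the background of Section 2, Section 3 computes the cohomology of a class from the $D$-dimensional space of low-degree polynomials that vanish on it. An example there shows that maximality matters: without it, deficiency one allows every reduction to be non-maximum and a Betti number of $\binom{n-1}{d}$. Section 4 proves the locality theorem, which can be read as a quantitative form of the connectivity criterion of [16].

Section 5 derives the three main results. One consequence is that maximal classes with given $d$ and $D$ have only finitely many homotopy types. The case $D=0$ is the contractibility theorem of [14]. Section 6 supplies the lower bounds, and shows that without a bound on deficiency every finite connected complex occurs as a component of a maximal class.

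## 2. Definitions & background

Write $[n]=\{1,\dots,n\}$ and $\Phi_d(n)=\sum_{0\le i\le d}\binom ni$. A *class* is a set $V\subseteq\{0,1\}^n$, with complement $\overline V$. An *$I$-cube* is a subcube whose set of free coordinates is $I$. Polynomials and homology are taken over an arbitrary field $\mathbb F$.

### 2.1. Projections, reductions and deficiency

Let $\Pi_M(V)$ be the projection of $V$ onto $M\subseteq[n]$, and abbreviate $\Pi_{[n]\setminus\{i\}}$ to $\Pi_{-i}$. The *reduction* $V^I\subseteq\{0,1\}^{[n]\setminus I}$ is the set of positions of the $I$-cubes in $V$. Thus
$$|V|=|\Pi_{-i}(V)|+|V^i|. \tag{1}$$
The VC-dimension of $V$ is the largest $|M|$ with $\Pi_M(V)=\{0,1\}^M$. If $\mathrm{VC}(V)\le d$, then $|V|\le\Phi_d(n)$ [17] and $\mathrm{VC}(V^I)\le d-|I|$, with $V^I$ empty for $|I|>d$.

**Definition 1 (Deficiency)** *Let $\mathrm{VC}(V)\le d$. The* deficiency *of $V$ is $\mathrm{def}(V)=\Phi_d(n)-|V|$. Projections of $V$ are measured against $d$, and $V^I$ against $d-|I|$. The class is $d$-*maximum *if its deficiency is zero, and $d$-*maximal *if no proper superset has VC-dimension at most $d$.*

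When discussing $d$-maximal classes we assume $n>d\ge1$. The complement of a $d$-maximum class is $(n-d-1)$-maximum [6,14].

### 2.2. The cubical complex of a class

Let $X(V)\subseteq[0,1]^n$ be the union of the solid cubes all of whose vertices lie in $V$. Its 1-skeleton is the one-inclusion graph. We write $\beta_k(V)$ for its $k$th reduced Betti number. Put $\mathrm{dir}(V)=\{I:V^I\ne\emptyset\}$ and $\mathrm{gap}(V)=|V|-|\mathrm{dir}(V)|$. The next lemma is standard (cf. [3,1]).

**Lemma 2** *For every class $V$ and subcube $\sigma$, we have $0\le\mathrm{gap}(V\cap\sigma)\le\mathrm{gap}(V)$. Moreover $X(V)$ has at most $\mathrm{gap}(V)+1$ components.*

**Proof.** Split $V$ into $V_0,V_1$ along coordinate $i$. The members of $\mathrm{dir}(V)$ avoiding $i$ form $\mathrm{dir}(V_0)\cup\mathrm{dir}(V_1)$, and those containing $i$ inject into the intersection. Hence $\mathrm{gap}(V)\ge\mathrm{gap}(V_0)+\mathrm{gap}(V_1)$, and the first claim follows by induction. For the second, sum $|C|\ge|\mathrm{dir}(C)|$ over the components $C$, noting that each $\mathrm{dir}(C)$ contains $\emptyset$. ■

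Classes of gap zero are called *ample*. Maximum classes are ample.

**Theorem 3 (Ample classes [4])** *If $V$ is nonempty and ample, then $X(V)$ is contractible.*

For a class $W$, let $R(W)$ be the cellular chain complex of the pair $([0,1]^n,X(\overline W))$. Its basis consists of the subcubes that meet $W$. Let $\Delta(W)$ be the simplicial complex on $[n]\times\{0,1\}$ whose faces are the partial assignments consistent with some member of $W$.

**Lemma 4 (Alexander duality)** $\tilde H_k(X(\overline W))\cong H_{k+1}(R(W))\cong\tilde H^{\,n-k-2}(\Delta(W))$.

**Proof.** The first isomorphism holds because $[0,1]^n$ is contractible. For the second, identify a subcube with its partial assignment. This is the duality between the cube and the cross-polytope, and it turns boundary into coboundary. ■

A simplicial complex is *$L$-Leray* if its induced subcomplexes have no reduced homology in degrees $L$ and above.

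**Theorem 5 (Kalai and Meshulam [10])** *The union of an $L_1$-Leray complex and an $L_2$-Leray complex is $(L_1+L_2+1)$-Leray.*

## 3. Deficiency and cohomology

We identify functions on $\{0,1\}^M$ with multilinear polynomials. Write $x^S=\prod_{i\in S}x_i$, and let $P_d(M)$ be the space of polynomials of degree at most $d$ in the variables $M$. Put $\partial_if=f|_{x_i=1}-f|_{x_i=0}$ and $\partial_I=\prod_{i\in I}\partial_i$.

**Definition 6 (Relations)** *If $\mathrm{VC}(V)\le d$, the space of* relations *of $V$ is*
$$N(V)=\{p\in P_d([n]): p|_V=0\}.$$
*For $V^I$ the degree bound is $d-|I|$.*

Part (i) below is the linear-algebraic proof of Sauer's Lemma [8,18]; see also [12]. A dimension count related to (iii) appears in [13].

**Lemma 7** *Let $\mathrm{VC}(V)\le d$. Then*

*(i) $\dim N(V)=\mathrm{def}(V)$;*

*(ii) $N(\Pi_M(V))=N(V)\cap P_d(M)$; and*

*(iii) $N(V^I)=\partial_IN(V)$.*

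**Proof.** Each $(d+1)$-set $T$ carries a pattern that $V$ misses. The indicator of this pattern vanishes on $V$ and equals $\pm x^T$ plus terms of lower degree. Repeated substitution therefore shows that $P_d([n])\to\mathbb F^V$ is onto, which gives (i). Part (ii) is immediate.

For (iii), clearly $\partial_iN(V)\subseteq N(V^i)$. By (ii), the kernel of $\partial_i$ on $N(V)$ has dimension $\mathrm{def}(\Pi_{-i}(V))$. By (1), $\mathrm{def}(V)=\mathrm{def}(\Pi_{-i}(V))+\mathrm{def}(V^i)$. So the inclusion is an equality, and we iterate over $i\in I$. ■

For any space $N$ of polynomials, define a cochain complex $K(N)$ by
$$K^k(N)=\bigoplus_{|I|=k}\partial_IN .$$
The differential from the summand $I$ to the summand $I\cup\{i\}$ is $(-1)^{|\{j\in I:\,j<i\}|}\partial_i$.

**Theorem 8 (Cohomology from relations)** *If $V\ne\emptyset$ and $\mathrm{VC}(V)\le d$, then $\tilde H^k(X(V))\cong H^{k+1}(K(N(V)))$ for all $k\ge0$.*

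**Proof.** The cellular cochains of $X(V)$ are $C^k=\bigoplus_{|I|=k}\mathbb F^{V^I}$, with the same formula for the differential. Let $P^k=\bigoplus_{|I|=k}P_{d-k}([n]\setminus I)$. Lemma 7 gives a short exact sequence of complexes
$$0\to K(N(V))\to P\to C\to0 .$$
The differential of $P$ preserves the set $T=S\cup I$ attached to a monomial $x^S$ in the summand $I$. Thus $P$ is the direct sum, over $|T|\le d$, of the augmented cochain complexes of the simplices on $T$. These are exact, except that $T=\emptyset$ contributes the constants in degree zero. The constants inject into $H^0(X(V))$, and the long exact sequence gives the claim. ■

In particular $\beta_k(V)=0$ for $k\ge d$.

**Example 9** *Let $V=\{v:1\le\|v\|_1\le d\}$, a non-maximal class of deficiency one. Its relations are spanned by $\sum_{|S|\le d}(-1)^{|S|}x^S$. Every variable occurs, so no $V^i$ is maximum. Here $K(N(V))$ is the augmented cochain complex of the $(d-1)$-skeleton of the simplex on $[n]$. Hence $\beta_{d-1}(V)=\binom{n-1}{d}$.*

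## 4. The complementary view and locality

We now show that maximal classes never need a generating relation with as many variables as the one in Example 9. We use Floyd's forbidden labels [6].

**Definition 10 (Label systems)** *Let $0\le d<n$. A* $d$-label system *assigns a pattern $\ell_T\in\{0,1\}^T$ to each $(d+1)$-set $T\subseteq[n]$. Put $C_T=\{v:v|_T=\ell_T\}$. The class* defined *by the system is $V=\overline{\bigcup_TC_T}$. For $|M|\ge d+1$, let $V_M\subseteq\{0,1\}^M$ be the class defined by the labels with $T\subseteq M$.*

*Call $T$ and $T'$* compatible *if $C_T\cap C_{T'}\ne\emptyset$. Call $M$* split *if the compatibility graph on its $(d+1)$-subsets is disconnected.*

The classes $V$ and $V_M$ have VC-dimension at most $d$. Since $V_M\supseteq\Pi_M(V)$, we have $N(V_M)\subseteq N(V)$.

Every $d$-maximal class is defined by a label system [14, Lemma 32]. Indeed, choosing one missing pattern on each $(d+1)$-set defines a superset of VC-dimension at most $d$. This is the only consequence of maximality used in our upper bounds.

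**Lemma 11** *If $M$ is split, then*

*(i) $M$ has a split subset of size $d+2$;*

*(ii) $|M|\le2d+2$; and*

*(iii) $\mathrm{def}(V_M)\ge2^{|M|-d-2}$.*

**Proof.** Partition the $(d+1)$-subsets of $M$ into two nonempty families with no compatible pair between them. Any two $(d+1)$-subsets are joined by a sequence of single exchanges. So there are $T_1,T_2$ in different families with $|T_1\cup T_2|=d+2$. This union is split, proving (i).

If $|M|\ge2d+3$, some $(d+1)$-subset of $M$ is disjoint from $T_1\cup T_2$. It is compatible with both, which is impossible. This proves (ii).

For (iii), let $t=|M|-d-1$. Let $U_1,U_2\subseteq\{0,1\}^M$ be the unions of the subcubes forbidden by the two families. They partition $\overline{V_M}$. Every subset of $M$ of size at most $t$ lies in $\mathrm{dir}(U_1)\cup\mathrm{dir}(U_2)$, and every subset of $M\setminus(T_1\cup T_2)$ lies in both. By Lemma 2,
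$$|\overline{V_M}|\ge|\mathrm{dir}(U_1)|+|\mathrm{dir}(U_2)|\ge\Phi_t(|M|)+2^{t-1}.$$
Since $\Phi_t(|M|)+\Phi_d(|M|)=2^{|M|}$, this is (iii). ■

**Theorem 12 (Locality)** *If $V$ is defined by a $d$-label system, then*
$$N(V)=\sum_{M\ \mathrm{split}}N(V_M).$$
*In particular, if $D=\mathrm{def}(V)\ge1$, then $N(V)$ has a basis in which each polynomial involves at most*
$$m(d,D)=\min\{2d+2,\ d+2+\lfloor\log_2D\rfloor\}$$
*variables.*

**Proof.** On functions on $\{0,1\}^M$, consider the nondegenerate pairing
$$\langle p,f\rangle_M=\sum_v(-1)^{\|v\|_1}p(v)f(v).$$
We have $\langle x^S,x^{S'}\rangle_M=0$ unless $S\cup S'=M$. Comparing dimensions, the annihilator of $P_d(M)$ is $P_{|M|-d-1}(M)$. The annihilator of the functions vanishing on $V_M$ consists of those vanishing on $\overline{V_M}$. Therefore
$$g\perp N(V_M)\iff g\text{ agrees on }\overline{V_M}\text{ with a member of }P_{|M|-d-1}(M). \tag{2}$$
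Also, if $p$ involves only the variables $M$ and $J=[n]\setminus M$, then
$$\langle p,f\rangle_{[n]}=(-1)^{|J|}\langle p,\partial_Jf\rangle_M. \tag{3}$$

Put $r=n-d-1$, and let $f$ annihilate $N(V_M)$ for every split $M$. By (2) with $M=[n]$, it suffices to show that $f$ agrees on $\overline V$ with a member of $P_r([n])$. Subtracting such a polynomial from $f$ preserves the hypothesis. By descending induction on $k$, we arrange through such subtractions that
$$\partial_Jf=0\text{ on }C_T\quad\text{whenever }J\cap T=\emptyset\text{ and }|J|\ge k. \tag{4}$$
This is vacuous for $k=r+1$.

Assume (4) for $k+1$. Let $|J|=k$, $M=[n]\setminus J$ and $g=\partial_Jf$. For $T\subseteq M$, the function $g$ is constant on $C_T$, because $\partial_ig$ vanishes there for each $i\in M\setminus T$. We claim that this constant does not depend on $T$.

If $M$ is not split, the claim follows from connectedness of the compatibility graph. If $M$ is split, then (2) and (3) show that $g$ agrees on all these cubes with one polynomial $h\in P_{r-k}(M)$. Suppose that $h$ is not constant, and let $x^L$ be a monomial of highest degree in $h$. Since $|L|\le r-k$, there is a $(d+1)$-set $T\subseteq M\setminus L$. On $C_T$ we have $\partial_Lh=\partial_Lg=0$, whereas $\partial_Lh$ is a nonzero constant. This contradiction proves the claim.

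Let $c_J$ be the common constant. Subtracting $\sum_{|J|=k}c_Jx^J$ from $f$ gives (4) for $k$, since it leaves higher derivatives unchanged. At $k=0$ we obtain $f=0$ on $\bigcup_TC_T=\overline V$, as required.

Finally, choose a basis of $N(V)$ from the union of the spaces $N(V_M)$ with $M$ split. Since $\mathrm{def}(V_M)\le D$, Lemma 11 gives $|M|\le m(d,D)$. ■

Lemma 11(i) and (iii) now give the following, which is essentially the criterion of [16] in complementary form.

**Corollary 13** *If $V_M$ is maximum for every $M$ of size $d+2$, then $V$ is maximum.*

## 5. The structure of maximal classes

### 5.1. Exceptional coordinates

Call coordinate $i$ *exceptional* if $V^i$ is not $(d-1)$-maximum. By Lemma 7, this happens exactly when $x_i$ occurs in some relation.

**Lemma 14** *If $\mathrm{VC}(V)\le d$ and $i$ is not exceptional, then $N(\Pi_{-i}(V))=N(V)$, and the projection $X(V)\to X(\Pi_{-i}(V))$ is a homotopy equivalence.*

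**Proof.** The first claim is Lemma 7(ii). For $I\not\ni i$, we have $\Pi_{-i}(V^I)\subseteq(\Pi_{-i}(V))^I$. By Lemma 7 both classes have relation space $\partial_IN(V)$, so they have equal size and coincide. Thus every cube of the projection lifts to $V$.

Let $V_0,V_1\subseteq\{0,1\}^{[n]\setminus\{i\}}$ be the two halves of $V$. We have shown that $X(\Pi_{-i}(V))=X(V_0)\cup X(V_1)$. These two subcomplexes intersect in $X(V^i)$. The space $X(V)$ consists of disjoint copies of them, joined by the cylinder $X(V^i)\times[0,1]$. Collapsing this double mapping cylinder onto the union is a homotopy equivalence. ■

**Theorem 15 (Exceptional coordinate bound)** *Let $V$ be $d$-maximal with deficiency $D$, and let $E$ be its set of exceptional coordinates. Then*
$$|E|\le(d+2)D,$$
*and $X(V)$ is homotopy equivalent to $X(\Pi_E(V))$. In particular, for fixed $d$ and $D$ only finitely many homotopy types occur, over all $n$.*

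**Proof.** Fix a label system defining $V$. The space $\sum_{|M|=d+2}N(V_M)$ has dimension at most $D$, and it has a basis drawn from its summands. So the set $E_0$ of variables occurring in it has size at most $(d+2)D$. We show that any $i\notin E_0$ is not exceptional.

Define a $(d-1)$-label system on $[n]\setminus\{i\}$ by $\ell'_S=\ell_{S\cup\{i\}}|_S$, and let $U$ be the class it defines. Then $V^i$ consists of the members of $U$ that also avoid every $\ell_T$ with $i\notin T$.

Fix such a $T$ and put $M=T\cup\{i\}$. Since $i\notin E_0$, Lemma 7 shows that $(V_M)^i$ is $(d-1)$-maximum. It is contained in $U_T$, which has VC-dimension at most $d-1$. Hence $U_T=(V_M)^i$.

This equality has two consequences. First, $U_T$ avoids $\ell_T$ for every such $T$, so $U=V^i$. Second, every $U_T$ is maximum, so $U$ is maximum by Corollary 13. Therefore $E\subseteq E_0$.

For the homotopy equivalence, remove the coordinates outside $E$ one at a time using Lemma 14. ■

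Read backwards, the proof builds $V$ from a class on at most $(d+2)D$ coordinates. Each new coordinate doubles a $(d-1)$-maximum subclass, as in the lifting construction of [15].

### 5.2. Cubes and Betti numbers

A $d$-maximum class in the $n$-cube contains $\binom nk\Phi_{d-k}(n-k)$ cubes of dimension $k$.

**Theorem 16 (Betti number bound)** *Let $V$ be $d$-maximal with deficiency $D\ge1$, and let $m=m(d,D)$. Then*

*(i) $V$ has at most $\binom mkD$ fewer $k$-dimensional cubes than a $d$-maximum class;*

*(ii) $\beta_k(V)\le\binom m{k+1}D$; and*

*(iii) $\sum_k\beta_k(V)\le\min\{4^{d+1}D,\ 2^{d+2}D^2\}$.*

**Proof.** A polynomial in $m$ variables has at most $\binom mk$ nonzero derivatives of order $k$. So Theorem 12 gives $\dim K^k(N(V))\le\binom mkD$. By Lemma 7, this dimension equals $\sum_{|I|=k}\mathrm{def}(V^I)$, which is the shortfall in (i). Theorem 8 gives (ii), and summing over $k$ gives (iii). ■

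The case $k=1$ of (i) complements the density bound of [14]. A maximal class of size $(1-\varepsilon)\Phi_d(n)$ has one-inclusion density within $(2d+2)\varepsilon$ of the largest possible value. Maximality is again needed: the vectors of weight $d$ form a $1-O(d/n)$ fraction of Sauer's bound and span no edges.

### 5.3. Vanishing in low degrees

We first treat classes in cubes of dimension not much larger than $d$. Locality then reduces the general case to this one. The following lemma is the usual nerve argument for Helly-type theorems.

**Lemma 17** *If $Z$ is nonempty and ample with $\dim X(Z)\le r$, then $\Delta(Z)$ is $r$-Leray.*

**Proof.** Consider the sets $\{x\in X(Z):|x_i-b|\le1/3\}$, indexed by pairs $(i,b)$. Their nerve is $\Delta(Z)$. Each nonempty intersection deformation retracts onto some $X(Z\cap\sigma)$, which is contractible by Lemma 2 and Theorem 3.

By the nerve theorem, each induced subcomplex of $\Delta(Z)$ is homotopy equivalent to a subpolyhedron $A\subseteq X(Z)$. For $j\ge r$ we have $\tilde H_j(A)\cong H_{j+1}(X(Z),A)=0$. ■

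**Lemma 18** *Let $n\ge d+2$, and let $V\ne\emptyset$ have VC-dimension at most $d$ and deficiency $D$. Then $\beta_k(V)=0$ for $k<d-D(2(n-d)+D)$.*

**Proof.** Put $r=n-d-1$ and $W=\overline V$. Then $|W|=\Phi_r(n)+D$, and $W$ contains an $I$-cube for every $|I|\le r$. So $\mathrm{gap}(W)\le D$.

Let $B$ be the set of $j$ for which $\Pi_{-j}(V)$ is not $d$-maximum. Since $W^j=\overline{\Pi_{-j}(V)}$, the class $W^j$ is $(r-1)$-maximum for $j\notin B$, and it is strictly larger than such a class for $j\in B$. Hence $W$ has at least $|B|$ more edges than the Hamming ball of radius $r$.

Shift $W$ down to a closed-below set. Shifting preserves cardinality and does not decrease the number of edges [9]. It also preserves the presence of an $I$-cube. The result is therefore the ball of radius $r$ together with $D$ other vectors, each of weight at most $r+D$. Counting edges by their upper endpoints gives
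$$|B|\le D(r+D). \tag{5}$$

For a face $\tau$ of $\{0,1\}^B$, let $\sigma=\tau\times\{0,1\}^{[n]\setminus B}$ and $Z_\tau=\Pi_{[n]\setminus B}(W\cap\sigma)$. By Lemma 2, $W\cap\sigma$ has at most $D+1$ components. We claim that the projection $Z$ of any component $C$ is ample, with $\dim X(Z)\le r$.

Let $Y$ be the image of $X(C)$, and let $\mathcal J$ be the family of direction sets of its cubes. Its members have size at most $r$. For nonempty $J\in\mathcal J$, the class $W^J$ is maximum, so $(W\cap\sigma)^J$ is connected. Hence any two $J$-cubes of $Y$ are joined by a sequence of $J$-cubes in which consecutive ones are opposite facets of a cube of $Y$. For $J=\emptyset$ the same holds because $C$ is connected.

Now take any function on $Z$. If its derivatives of order $|J|+1$ vanish on the corresponding cubes of $Y$, then its $J$-derivative is the same on all $J$-cubes of $Y$. Subtracting monomials in decreasing order of degree, as in Theorem 12, shows that $\{x^J:J\in\mathcal J\}$ spans $\mathbb F^Z$. Thus
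$$|Z|\le|\mathcal J|\le|\mathrm{dir}(Z)|\le|Z|,$$
which proves the claim.

By Lemma 17 and Theorem 5, $\Delta(Z_\tau)$ is $((D+1)(r+1)-1)$-Leray whenever $Z_\tau\ne\emptyset$. If $Z_\tau=\emptyset$, then $R(Z_\tau)=0$. In either case Lemma 4 gives $H_j(R(Z_\tau))=0$ for
$$j\le n-|B|-(D+1)(r+1)=d-|B|-D(r+1).$$
Filter $R(W)$ by the number of free coordinates that lie in $B$. The quotients are direct sums of the complexes $R(Z_\tau)$, shifted up by $\dim\tau$. So $H_j(R(W))$ vanishes in the same range. Lemma 4 and (5) finish the proof. ■

**Theorem 19 (Vanishing)** *If $V$ is $d$-maximal with deficiency $D\ge1$, then $\beta_k(V)=0$ for*
$$k<d-(7+4\log_2D)D^2 .$$

**Proof.** Write $N=N(V)$ and $s=1+\lfloor\log_2D\rfloor$. We first show that a monomial $x^L$ of highest degree in a nonzero $q\in\partial_IN$ satisfies
$$|I\cup L|\ge d-s. \tag{6}$$
Indeed, $\partial_Lq$ is a nonzero constant, so $V^{I\cup L}$ is empty. With $u=d-|I\cup L|$, its deficiency is $\Phi_u(n-d+u)\ge2^u$. By Lemma 7 this deficiency is at most $D$, which gives (6).

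By Theorem 12, choose a basis of $N$ whose members each involve at most $d+1+s$ variables. Join two members if they share a monomial of degree at least $d-s$. Let $N_1,N_2,\dots$ be the spans of the connected components of this graph.

For every $I$, the sum $\sum_c\partial_IN_c$ is direct. To see this, let $p\in N_c$ with $\partial_Ip\ne0$. By (6), a highest monomial of $\partial_Ip$ comes from a monomial of $p$ that occurs in no other component, so it cannot cancel. Hence $K(N)=\bigoplus_cK(N_c)$.

Fix $c$, and list its basis members so that each one after the first is joined to an earlier one. Each of these adds at most $2s+1$ new variables. So the variables of $N_c$ lie in a set $M$ with
$$d+2\le|M|\le d+(2s+1)D .$$
Here we enlarge $M$ to size $d+2$ if necessary, which is possible because $D\ge1$ implies that a split set exists.

Directness for the sets $I=\{i\}$ with $i\notin M$ gives
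$$N(\Pi_M(V))=\bigoplus_{c'}\bigl(N_{c'}\cap P_d(M)\bigr).$$
Thus $K(N_c)$ is also a direct summand of $K(N(\Pi_M(V)))$. The class $\Pi_M(V)$ has deficiency at most $D$. By Lemma 18 and Theorem 8, $H^{k+1}(K(N_c))=0$ for $0\le k<d-(4s+3)D^2$. Sum over $c$ and apply Theorem 8 to $V$. ■

## 6. Lower bounds

### 6.1. Complements of stars

Partition $[d+2]$ into $t\ge2$ blocks $B_1,\dots,B_t$, each of size at least two. Let
$$W_a=\{v: v_i=1\text{ for all }i\notin B_a,\ \ \|v|_{B_a}\|_1\le1\}.$$
Call $A=\overline{W_1\cup\dots\cup W_t}$ a *star complement*. The smallest example is $\{v:v_1v_2=v_3v_4\}$, a $3\times3$ grid together with an isolated point. Ten-concept maximal classes in the 4-cube are well known [6,16].

**Lemma 20** *The class $A$ is $d$-maximal with deficiency $t-1$, and all its coordinates are exceptional. Its only nonzero reduced Betti number is*
$$\beta_{d-2(t-1)}(A)=\prod_{a=1}^t(|B_a|-1).$$

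**Proof.** The sets $W_a$ are stars at pairwise distance at least two. So their union $W$ has exactly one edge in each direction, and every vertex lies on an edge. A class in the $(d+2)$-cube has VC-dimension at most $d$ exactly when its complement has an edge in each direction. Hence $A$ is $d$-maximal.

Its deficiency is $|W|-(d+3)=t-1$. Each $\Pi_{-i}(A)$ misses just one point and so is maximum. By (1), $\mathrm{def}(A^i)=t-1>0$.

Let $\Sigma$ be the simplex of the all-ones assignment. Distinct complexes $\Delta(W_a)$ intersect only inside $\Sigma$. Both $\Delta(W_a)$ and $\Delta(W_a)\cap\Sigma$ are cones, so the first deformation retracts onto the second. Hence $\Delta(W)$ deformation retracts onto
$$\Gamma=\{F\subseteq[d+2]:|F\cap B_a|\le1\text{ for some }a\}.$$
Graded by cardinality, the chain complex of $(\Sigma,\Gamma)$ is a tensor product over $a$. Its $a$th factor is spanned by the subsets of $B_a$ of size at least two. That factor is the chain complex of a simplex relative to its vertices, so it has homology only at cardinality two, of rank $|B_a|-1$.

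Therefore $\Gamma$ has reduced homology only in degree $2t-2$, of rank $\prod_a(|B_a|-1)$. Apply Lemma 4. ■

### 6.2. Combining examples

**Lemma 21** *Let $A_1,\dots,A_h$ be star complements for the same $d$, and let $n\ge h(d+2)$. There is a $d$-maximal $V\subseteq\{0,1\}^n$ whose deficiency, number of exceptional coordinates and reduced Betti numbers are the sums of those of the $A_b$.*

**Proof.** Call $\rho:\{0,1\}^M\to\{0,\dots,|M|\}$ a *grading* if $\{\rho\le k\}$ is $k$-maximum for every $k\ge0$. Taking complements shows that $|M|-\rho$ is then a grading.

A sum of gradings on disjoint coordinate sets is also a grading. Vandermonde's identity gives the right cardinalities. For the VC-dimension, any $k_a$ coordinates in the $a$th set carry a pattern forcing the $a$th grading to be at least $k_a$.

Each star complement $A$ admits a grading $\rho$ with $\{\rho\le d-1\}\subseteq A$. To see this, consider the words $w_0=0$, $w_1=10$, $w_2=101$, $w_3=1010$, and so on. The strings on $B_a$ that avoid $w_k$ as a subsequence have VC-dimension at most $k$. There are $\Phi_k(|B_a|)$ of them, since they correspond to the sets of at most $k$ positions used in greedily matching $w_k$. These classes are nested, so they define a grading $\rho_a$. It is zero on the all-ones string and at most two on strings of weight at most one. Thus $\rho=d+2-\sum_a\rho_a$ is at least $d$ on $\overline A$.

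Choose such a grading $\rho^{(b)}$ for each $A_b$, and put $\lambda_b=\min\{\rho^{(b)},d\}$. Define
$$V=\Bigl\{(v_1,\dots,v_h,y): v_b\in A_b,\ y\in\{0,1\}^{n-h(d+2)},\ \sum_b\lambda_b(v_b)+\|y\|_1\le d\Bigr\}.$$
Its projection onto the $b$th group of coordinates is $A_b$.

A $(d+1)$-set inside one group is not shattered. Any other $(d+1)$-set has $k_b\le d$ coordinates in group $b$. It carries a pattern that forces $\lambda_b\ge k_b$ for all $b$ and equals one on its $y$-coordinates, and $V$ misses this pattern. So $\mathrm{VC}(V)\le d$.

The class $A_b$ has $\binom{d+2}k$ points with $\lambda_b=k$ for each $k<d$, and $\binom{d+2}d-\mathrm{def}(A_b)$ points with $\lambda_b=d$. Vandermonde's identity now gives $\mathrm{def}(V)=\sum_b\mathrm{def}(A_b)$.

Let $V'\supseteq V$ have VC-dimension at most $d$. Since $A_b$ is maximal, $V'$ also projects onto $A_b$. The spaces $N(A_b)$ use disjoint variables and contain no nonzero constant, so $N(V')\supseteq\bigoplus_bN(A_b)$. Comparing dimensions gives $V'=V$ and $N(V)=\bigoplus_bN(A_b)$. The complexes $K$ split in the same way, and the remaining claims follow from Lemma 7 and Theorem 8. ■

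**Theorem 22 (Lower bounds)** *Let $d\ge2$, $D\ge1$ and $n\ge(d+2)D$. For each of the following properties, some $d$-maximal class of deficiency $D$ in the $n$-cube has it:*

*(i) exactly $(d+2)D$ coordinates are exceptional, and $\beta_{d-2}=\lfloor d^2/4\rfloor D$;*

*(ii) $\sum_k\beta_k\ge4^tD/(2t)$ with $t=\lfloor(d+2)/5\rfloor$, provided that $d\ge8$ and $D\ge t-1$;*

*(iii) $\beta_{d-2D}\ne0$, provided that $2D\le d$.*

**Proof.** Apply Lemmas 20 and 21. For (i), use $D$ star complements, each with two blocks of nearly equal size. For (ii), use $\lfloor D/(t-1)\rfloor$ star complements with $t$ blocks of size at least five, and make up the remaining deficiency with two-block examples. For (iii), use one star complement with $D+1$ blocks. ■

### 6.3. Unbounded deficiency

**Proposition 23** *Every finite connected simplicial complex $L$ is homeomorphic to a component of $X(V)$ for some maximal class $V$.*

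**Proof.** Let the vertices of $L$ lie in $[a]$, where $a\ge2$. Let $U\subseteq\{0,1\}^a$ consist of the indicators of its nonempty faces. Then $X(U)$ is the standard cubical subdivision of $L$.

Put $r=a+2$, and add $q$ coordinates indexed by $\mathbb Z_q$, with $q$ large. Choose disjoint $r$-sets $J_z\subseteq\mathbb Z_q$, one for each $z\in\overline U$. Let $W_0$ be the union of the $r$-dimensional cubes
$$Q_j=\{0,1\}^a\times\{e_j+be_{j+1}+b'e_{j+3}:b,b'\in\{0,1\}\},\qquad S_z=\{z\}\times\{y:\mathrm{supp}(y)\subseteq J_z\}.$$
It misses $U\times\{0\}$ and contains every outside neighbor of that set.

Each of these cubes is the only one in $W_0$ with its direction set. For $S_z$, this is because just one point of $W_0$ is all ones on $J_z$. For $Q_j$, note that $\{0,1\}^a\times\{y\}\subseteq W_0$ only for the vectors $y$ used by the cubes $Q_{j'}$, which have weight between one and three. A square of such vectors in directions $j+1,j+3$ has a top vertex of weight three. Its support must be $\{j,j+1,j+3\}$, since distinct translates of this triple share at most one element.

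For every remaining $r$-set of coordinates, add a cube with that direction set, at distance at least two from $U\times\{0\}$ and from all earlier cubes. This is possible for large $q$, since only polynomially many of the exponentially many positions are excluded. Call the resulting set $W$.

The class $\overline W$ has VC-dimension at most $d=a+q-r-1$. Extend it to a $d$-maximal class $V$. Then $\overline V\subseteq W$ contains a cube for every $r$-set of directions, so by uniqueness it contains $W_0$. Hence $X(U\times\{0\})$ is a component of $X(V)$. ■

## 7. Conclusions and open problems

We have shown that the deficiency of a maximal class controls its structure, independently of the size of the domain. For $d\ge2$, the largest possible number of non-maximum reductions is exactly $(d+2)D$. For $D\ge d$ and $d$ large, the largest possible sum of reduced Betti numbers is $2^{\Theta(d)}D$.

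Two gaps remain. We have not determined the base of the exponential, which lies between $4^{1/5}$ and $4$. Nor have we found the lowest degree in which homology can occur, which lies between $d-O(D^2\log 2D)$ and $d-2D$. We conjecture that $d-2D$ is correct, so that each missing concept costs at most two degrees of homological connectivity.

## References

[1] H.-J. Bandelt, V. Chepoi, A. Dress, J. Koolen, Combinatorics of lopsided sets. *European Journal of Combinatorics*, **27** (2006) 669–689.

[2] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak, Simplicial covering dimension of extremal concept classes. arXiv:2511.11819, 2025.

[3] B. Bollobás, A.J. Radcliffe, Defect Sauer results. *Journal of Combinatorial Theory (A)*, **72** (1995) 189–208.

[4] J. Chalopin, V. Chepoi, S. Moran, M.K. Warmuth, Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *Journal of Computer and System Sciences*, **127** (2022) 1–28.

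[5] Z. Chase, B. Chornomaz, S. Hanneke, S. Moran, A. Yehudayoff, Dual VC dimension obstructs sample compression by embeddings. arXiv:2405.17120, 2024.

[6] S. Floyd, *On space-bounded learning and the Vapnik-Chervonenkis dimension*. PhD thesis, Technical report TR-89-061, ICSI, Berkeley, 1989.

[7] N. Frankl, S. Kiselev, A. Kupavskii, B. Patkós, VC-saturated set systems. *European Journal of Combinatorics*, **104** (2022) 103528.

[8] P. Frankl, J. Pach, On the number of sets in a null $t$-design. *European Journal of Combinatorics*, **4** (1983) 21–23.

[9] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory (A)*, **69** (1995) 217–232.

[10] G. Kalai, R. Meshulam, Intersections of Leray complexes and regularity of monomial ideals. *Journal of Combinatorial Theory (A)*, **113** (2006) 1586–1592.

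[11] J. Lawrence, Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics*, **104** (1983) 155–173.

[12] S. Moran, C. Rashtchian, Shattered sets and the Hilbert function. arXiv:1511.08245, 2015.

[13] C. Pabbaraju, The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[14] B.I.P. Rubinstein, P.L. Bartlett, J.H. Rubinstein, Shifting: one-inclusion mistake bounds and sample compression. Technical report UCB/EECS-2007-86, University of California, Berkeley, 2007.

[15] B.I.P. Rubinstein, J.H. Rubinstein, A geometric approach to sample compression. *Journal of Machine Learning Research*, **13** (2012) 1221–1261.

[16] J.H. Rubinstein, B.I.P. Rubinstein, P.L. Bartlett, Bounding embeddings of VC classes into maximum classes. arXiv:1401.7388, 2014.

[17] N. Sauer, On the density of families of sets. *Journal of Combinatorial Theory (A)*, **13** (1972) 145–147.

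[18] R. Smolensky, Well-known bound for the VC-dimension made easy. *Computational Complexity*, **6** (1997) 299–300.

[19] E. Welzl, Complete range spaces. Unpublished notes, 1987.

[20] G. Yang, A homological theory of functions. arXiv:1701.02302, 2017.
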